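\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ip}[2]{\langle #1 \mid #2\rangle}

\begin{document}

\title[Polyhedral moving sets without multipliers]{On the Lipschitz-likeness
of polyhedral moving sets: a proof without multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bednarczuk and Rutkowski that a
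polyhedral moving set in a Hilbert space is Lipschitz-like wherever it is
lower semicontinuous and satisfies the Relaxed Constant Rank Constraint
Qualification (RCRCQ). The proof uses only the inverse of a Gram matrix and
the choice of a maximal set of indices. It also shows that lower
semicontinuity can be replaced by nonemptiness of the values.
\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ and $\GG$ be real Hilbert spaces, let
$\emptyset\neq\DD\subset\GG$, and let $I=\{1,\dots,n\}$ be split into two
disjoint, possibly empty, sets $I_1$ and $I_2$. For $i\in I$ we are given
Lipschitz mappings $f_i:\DD\to\mathbb R$ and $g_i:\DD\to\HH$, with constants
$\ell_{f_i}$ and $\ell_{g_i}$. They determine the multifunction
$\CC:\DD\rightrightarrows\HH$ whose value at $p$ is the polyhedron
\begin{equation}\label{eq:C}
C(p)=\left\{x\in\HH\ \bigg|\
\begin{array}{ll}
\ip{x}{g_i(p)}= f_i(p), & i\in I_1,\\
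\ip{x}{g_i(p)}\le f_i(p), & i\in I_2
\end{array}\right\}.
\end{equation}
We denote the constraint functions and the residual by
\begin{align*}
G_i(x,p)&=\ip{x}{g_i(p)}-f_i(p),\\
r(x,p)&=\max\{0,\ |G_i(x,p)|\ (i\in I_1),\ G_i(x,p)\ (i\in I_2)\}.
\end{align*}
Throughout, $(\bar p,\bar x)$ is a point of $\gph\CC$, and neighbourhoods of
$\bar p$ are taken in $\DD$. We are concerned with two properties.

\begin{definition}\label{def:R}
We call $\CC$ \emph{$R$-regular} at $(\bar p,\bar x)$ if, for some
$\alpha>0$ and some neighbourhoods $U$ of $\bar p$ and $V$ of $\bar x$,
\[
\dist(x,C(p))\le\alpha\, r(x,p)\qquad\text{whenever } p\in U,\ x\in V.
\]
\end{definition}

\begin{definition}\label{def:L}
Let $\mathbb B$ be the open unit ball of $\HH$. We call $\CC$
\emph{Lipschitz-like} at $(\bar p,\bar x)$ if, for some $\ell>0$ and some
neighbourhoods $U$ of $\bar p$ and $V$ of $\bar x$,
\[
C(p_1)\cap V\subset C(p_2)+\ell\|p_1-p_2\|\mathbb B
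\qquad\text{whenever } p_1,p_2\in U.
\]
\end{definition}

Bednarczuk and Rutkowski \cite[Theorem 1]{BR} proved that RCRCQ and lower
semicontinuity at $(\bar p,\bar x)$ make $\CC$ Lipschitz-like at this point.
In \cite{BR2} they applied this to the stability of projections onto $C(p)$.
Our aim is a simpler proof of their theorem.

The difficulty lies in establishing $R$-regularity. In \cite{BR} this is done
by bounding the Lagrange multipliers of the projection of $x$ onto $C(p)$. We
do not look for the nearest point of $C(p)$. Instead we show that a
sufficiently near point is obtained by solving, as equations, some of the
constraints which are almost tight at $x$. No result from the references is
used in the proofs.

\section{Preliminaries}

Lower semicontinuity at $(\bar p,\bar x)$ is written
$\bar x\in\liminf_{p\to\bar p}\CC(p)$. It means that each neighbourhood of
$\bar x$ meets $C(p)$ for all $p$ close enough to $\bar p$. In particular, it
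implies that
\begin{equation}\label{eq:nonempty}
C(p)\neq\emptyset\quad\text{for all $p$ in a neighbourhood of $\bar p$.}
\end{equation}
The indices active at the reference point form the set
\[
I_{\bar p}(\bar x)=\{i\in I\mid G_i(\bar x,\bar p)=0\}\supset I_1 .
\]
A maximum over an empty set of indices is understood to be $0$.

\begin{definition}
We say that $\CC$ satisfies \emph{RCRCQ} at $(\bar p,\bar x)$ if, for all $p$
in some neighbourhood of $\bar p$,
\[
\rank\{g_i(p),\ i\in J\}=\rank\{g_i(\bar p),\ i\in J\}
\qquad\text{whenever } I_1\subset J\subset I_{\bar p}(\bar x).
\]
\end{definition}

This condition is due to Minchenko and Stakhovski \cite{MS1,MS2}, and relaxes
that of Janin \cite{Janin}. For constant $g_i$, $R$-regularity under
\eqref{eq:nonempty} comes down to Hoffman's error bound \cite{Hoffman}.
Perturbations of the matrix of a linear system were studied by Daniel
\cite{Daniel} and by Luo and Tseng \cite{LT}.

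In finite dimensions, $R$-regularity under RCRCQ and lower semicontinuity was
stated in \cite[Theorem 4]{MS2}. A gap in the argument was pointed out in
\cite{BR} and repaired there for the sets \eqref{eq:C}. Bednarczuk, Minchenko
and Rutkowski \cite[Theorem 4.1]{BMR} then treated nonlinear constraints.
Mehlitz and Minchenko \cite[Theorems 3.3 and 3.6]{MM} weakened the constraint
qualification in finite dimensions. All the proofs known to us share the
following steps, which remain when the constraints are affine:
\begin{enumerate}
\item project $x$ onto $C(p)$, and make sure that the projection stays where
the constraint qualification holds;
\item obtain multipliers from the Karush--Kuhn--Tucker theorem;
\item eliminate the dependent equations;
\item use a Carath\'eodory-type lemma to pass to multipliers supported on
independent vectors, while preserving their signs;
\item bound these multipliers by normalizing and extracting subsequences;
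\item convert the bound on multipliers into a bound on the distance.
\end{enumerate}
Our proof dispenses with this scheme. The diagram compares it (thick arrows)
with the route taken in \cite{BR}.
\[
\begin{tikzpicture}[box/.style={draw,align=center,text width=4.1cm},
font=\small]
\node[box] (A) at (0,0) {RCRCQ and lower semicontinuity};
\node[box] (B) at (6.8,0) {RCRCQ and \eqref{eq:nonempty}};
\node[box] (M) at (0,-1.7) {projections onto $C(p)$ admit bounded multipliers};
\node[box] (R) at (6.8,-1.7) {$\CC$ is $R$-regular};
\node[box] (L) at (6.8,-3.1) {$\CC$ is Lipschitz-like};
\draw[->] (A)--node[right]{\cite[Prop.~1]{BR}}(M);
\draw[->] (M)--node[above]{\cite[Prop.~2]{BR}}(R);
\draw[->,very thick] (A)--(B);
\draw[->,very thick] (B)--node[right]{Proposition \ref{prop:R}}(R);
\draw[->,very thick] (R)--node[right]{Proposition \ref{prop:L}}(L);
\end{tikzpicture}
\]

Our contribution is the proof of Proposition \ref{prop:R}. It borrows two
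classical ideas. Moving along a segment up to the first blocking constraint
is the basic step of the simplex and active-set methods; see \cite{FW} for
its use in a proof that avoids Farkas' lemma. Turning almost tight
inequalities into equations occurs in the analysis of Khachiyan's algorithm
by G\'acs and Lov\'asz \cite{GL}. Proposition \ref{prop:L} is
\cite[Proposition 3]{BR}, and we include a condensed form of the same
argument. Lemma \ref{lem:eq} in the Appendix is standard linear algebra.

\section{Main result}

We first derive $R$-regularity directly from RCRCQ.

\begin{proposition}\label{prop:R}
If $\CC$ satisfies RCRCQ at $(\bar p,\bar x)$ and \eqref{eq:nonempty} holds,
then $\CC$ is $R$-regular at $(\bar p,\bar x)$.
\end{proposition}

The constraints to be solved as equations must be selected with some care.

\begin{example}
Let $C(p)=\{x\in\mathbb R\mid x\le0,\ x\le p\}$ and $p>0$. The point $x=2p$
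violates both constraints, but the two equations $x=0$ and $x=p$ are
inconsistent, and only the first leads to $C(p)$. It belongs to the
constraint which is met first on the way out of $C(p)$. This is why a
feasible point is kept in condition (a) below.
\end{example}

\begin{proof}[Proof of Proposition \ref{prop:R}]
By RCRCQ, Lemma \ref{lem:eq} applies to each of the finitely many sets $J$
with $I_1\subset J\subset I_{\bar p}(\bar x)$. Take a constant $c$ and a
neighbourhood $U$ which serve for all of them, and put
$K=1+c\max_{i\in I}\|g_i(\bar p)\|$. The functions $g_i$, $G_i$, $r$ are
continuous and $r(\bar x,\bar p)=0$. Hence we can shrink $U$ and choose a
neighbourhood $V$ of $\bar x$ so that, for $p\in U$ and $x\in V$, we have
$C(p)\ne\emptyset$ and
\begin{equation}\label{eq:UV}
c\|g_i(p)\|\le K\quad(i\in I),\qquad
|G_i(x,p)|>K^n r(x,p)\quad(i\notin I_{\bar p}(\bar x)).
\end{equation}

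Fix $p\in U$ and $x\in V$, and write $G_i=G_i(\cdot,p)$, $r=r(x,p)$. Consider
the sets $J$, $I_1\subset J\subset I$, such that
\begin{enumerate}
\item[(a)] there is $z\in C(p)$ with $G_i(z)=0$ for all $i\in J$;
\item[(b)] $|G_i(x)|\le K^{|J|}r$ for all $i\in J$.
\end{enumerate}
The set $I_1$ is one of them. Let $J$ be a maximal one, and let $z$ be as in
(a). By (b) and \eqref{eq:UV}, $J\subset I_{\bar p}(\bar x)$. In view of (a)
and (b), Lemma \ref{lem:eq} gives $y\in\HH$ with
\begin{equation}\label{eq:y}
G_i(y)=0\quad(i\in J),\qquad \|x-y\|\le cK^{|J|}r .
\end{equation}
It suffices to show that $y\in C(p)$, for then $\dist(x,C(p))\le cK^n r$.

Suppose that $y\notin C(p)$. As $I_1\subset J$, the set
$N=\{i\mid G_i(y)>0\}$ is a nonempty subset of $I_2\setminus J$. For
$i\in N$ we have $G_i(z)\le0<G_i(y)$. Move along the segment from $z$ to $y$,
and let $z'$ be the first point (possibly $z$ itself) at which some $G_j$,
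$j\in N$, vanishes. Then $G_i(z')\le0$ for $i\in N$. The remaining $G_i$ are
affine and nonpositive at both ends of the segment, and those with $i\in J$
vanish at both ends. Thus $z'\in C(p)$, and $z'$ shows that $J\cup\{j\}$
satisfies (a).

Since $j\in I_2$, we have $G_j(x)\le r$. Since $G_j(y)>0$, \eqref{eq:y} and
\eqref{eq:UV} give
\[
-G_j(x)<G_j(y)-G_j(x)\le\|g_j(p)\|\,\|y-x\|\le K^{|J|+1}r .
\]
As $K\ge1$, the set $J\cup\{j\}$ satisfies (b) as well. This contradicts the
maximality of $J$.
\end{proof}

The Lipschitz continuity of the data is needed only in the next step.

\begin{proposition}\label{prop:L}
If $\CC$ is $R$-regular at $(\bar p,\bar x)$, then it is Lipschitz-like
there.
\end{proposition}

\begin{proof}
Take $\alpha$, $U$, $V$ from Definition \ref{def:R}, with $V$ bounded, and
put $L=\max_{i\in I}(\ell_{g_i}\sup_{x\in V}\|x\|+\ell_{f_i})$. Let
$p_1,p_2\in U$ and $x\in C(p_1)\cap V$. Since $r(x,p_1)=0$,
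\[
\dist(x,C(p_2))\le\alpha\,r(x,p_2)
\le\alpha\max_{i\in I}|G_i(x,p_2)-G_i(x,p_1)|\le\alpha L\|p_1-p_2\|.
\]
For $p_1\neq p_2$ this gives the inclusion of Definition \ref{def:L} with
$\ell=\alpha L+1$. For $p_1=p_2$ the inclusion is trivial.
\end{proof}

We arrive at the main theorem of \cite{BR}.

\begin{theorem}\label{thm:main}
Suppose that RCRCQ holds for the multifunction \eqref{eq:C} at
$(\bar p,\bar x)\in\gph\CC$. If $\bar x\in\liminf_{p\to\bar p}\CC(p)$, or if
merely $C(p)\neq\emptyset$ for all $p$ near $\bar p$, then $\CC$ is
Lipschitz-like at $(\bar p,\bar x)$.
\end{theorem}

\begin{proof}
In both cases \eqref{eq:nonempty} holds. Apply Propositions \ref{prop:R}
and \ref{prop:L}.
\end{proof}

\section{Conclusions}

The theorem of \cite{BR} reduces, by the choice of one maximal set of
indices, to an estimate for linear equations of constant rank. The constant
$cK^n$ obtained in this way is crude, and we make no claim about the
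nonlinear systems of \cite{BMR,MM}.

The point $z$ in condition (a) may lie far from $\bar x$, since it only
guarantees that the equations are consistent and indicates the next index.
This is why lower semicontinuity need not be assumed. It follows from
Lipschitz-likeness on taking $p_1=\bar p$. Hence, under RCRCQ, condition
\eqref{eq:nonempty}, lower semicontinuity, $R$-regularity and
Lipschitz-likeness at $(\bar p,\bar x)$ are all equivalent. The closest
earlier result that we know of without a lower semicontinuity assumption is
\cite[Theorem 3.3]{MM}. It concerns locally bounded mappings in finite
dimensions, and imposes a weaker constraint qualification at every point of
$\{\bar p\}\times C(\bar p)$.

\section{Appendix}

\begin{lemma}\label{lem:eq}
Let $J\subset I$ be such that $\rank\{g_i(p),\ i\in J\}$ is constant near
$\bar p$. There are $c>0$ and a neighbourhood $U$ of $\bar p$ with the
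following property. If $p\in U$, $x\in\HH$, and the system $G_i(\cdot,p)=0$,
$i\in J$, has a solution $z$, then it has a solution $y$ with
\[
\|x-y\|\le c\max_{i\in J}|G_i(x,p)| .
\]
\end{lemma}

\begin{proof}
Choose $S\subset J$ so that $g_i(\bar p)$, $i\in S$, is a basis of the span
of $g_i(\bar p)$, $i\in J$. (If $S=\emptyset$, the sums below are zero.) The
Gram matrix $\Gamma(p)=[\ip{g_k(p)}{g_l(p)}]_{k,l\in S}$ is continuous and is
invertible at $\bar p$, so it has a continuous inverse near $\bar p$. Hence,
for $p$ near $\bar p$, the vectors $g_i(p)$, $i\in S$, are linearly
independent and, the rank being constant, their span contains all $g_i(p)$,
$i\in J$. The vectors
\[
e_k(p)=\sum_{l\in S}\big(\Gamma(p)^{-1}\big)_{kl}\,g_l(p),\qquad k\in S,
\]
satisfy $\ip{e_k(p)}{g_i(p)}=\delta_{ki}$ for $k,i\in S$. By continuity,
$\sum_{k\in S}\|e_k(p)\|\le c$ for some $c>0$ and all $p$ in a smaller
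neighbourhood $U$. For $p\in U$ the point
\[
y=x-\sum_{k\in S}G_k(x,p)\,e_k(p)
\]
satisfies the required estimate, and $G_i(y,p)=0=G_i(z,p)$ for $i\in S$. Thus
$y-z$ is orthogonal to $g_i(p)$ for $i\in S$, and therefore for all $i\in J$.
Consequently $G_i(y,p)=G_i(z,p)=0$ for all $i\in J$.
\end{proof}

\end{document}
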